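# Rigidity of the limits of Kohonen's algorithm on flat tori and non-positively curved manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** In dimension greater than one, the stationary states of Kohonen's algorithm have been studied only near states which are already ordered. We determine all of them for uniform data in the periodic setting, where the grid goes once round a flat $k$-torus. For every $k$, every width of Gaussian neighbourhood and every sufficiently fine grid, they are the translates of the perfect lattice. Hence, with non-summable gains, the process can converge to nothing else, whatever its initial state. For data close enough to uniform, finite samples included, every limit is the restriction of a diffeomorphism. We also treat uniform data on a closed manifold of non-positive curvature in $\mathbb R^n$, with an isometric continuous grid and a slowly shrinking neighbourhood. There, every $C^2$ limit which lies on the manifold and is homotopic to an isometry is itself an isometry. Convergence is a hypothesis in these limit theorems.

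## 0. Introduction

To parametrise a manifold numerically is to lay a grid on it without folds, knowing only some points sampled from it. Kohonen's algorithm [1] attempts this by letting each sample attract the nearest grid point, together with that point's neighbours in the grid. Nothing in the rule forbids a fold, and the basic question is whether the process can come to rest in a folded state.

Alder, Togneri, Lai and Attikiouzel [2] posed this question in every dimension. They proposed that for uniformly distributed data a smooth non-constant limit is almost surely an immersion, and that its density is constant. Their argument, which follows the separation of two nearby points, is heuristic, and we shall not use it.

Two tools which one would like to use are missing. The algorithm is not a gradient descent [3], so its stationary states are not given as the critical points of an energy. And above dimension one there is no ordering of the data on which to base a comparison argument.

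We shall show that for uniform data on a flat torus neither tool is needed. A single inequality, valid for arbitrarily tangled states, compares the mean motion of the grid with its departure from a lattice. It leads to three results for the periodic algorithm, with a Gaussian neighbourhood of any fixed width and a grid fine enough for that width.

* For uniform data the only stationary states are perfect lattices. For nearly uniform data every stationary state is 1–1 (Proposition 1).
* When the gains have infinite sum, the same holds for every uniform limit of the process (Proposition 2).
* Without any assumption of convergence, a grid which has moved little during a long enough run of nearly uniform samples is close to a lattice (Proposition 3).

We then turn to closed manifolds in $\mathbb R^n$, with a closed continuous grid and a neighbourhood shrinking slowly to zero. Any $C^2$ limit which maps the grid onto the manifold satisfies the equation found formally by Ritter and Schulten [4] (Proposition 4). For uniform data, non-positive curvature and an isometric grid, the only such limits in the homotopy class of an isometry are isometries (Proposition 5). An example in dimension three shows that, for a general grid and manifold, the equation alone does not force an immersion.

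We do not prove convergence from arbitrary initial states, and we do not treat the cube with a free boundary.

## 1. The periodic Kohonen algorithm: overview

The data lie on the torus $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, whose uniform distribution we call $\lambda$. The *grid* is $G=L^{-1}\mathbb Z^k$, for a positive integer $L$. We also allow $L=\infty$, meaning $G=\mathbb R^k$ and $1/L=0$. A *state* is a continuous map

$$f:G\to\mathbb R^k,\qquad f(x)=x+u(x),\qquad u(x+j)=u(x)\quad(j\in\mathbb Z^k).$$

This boundary condition makes the grid go once round the torus in each direction. It imposes nothing else: on a finite grid the $L^k$ vectors $u(x)$ are arbitrary. It should be distinguished from toroidal implementations which move points along shortest arcs and leave the winding free. We call the states $f(x)=x+c$ *perfect lattices*, and measure the disorder of a state by

$$D(f)=\min_{c\in\mathbb R^k}\ \sup_{x\in G}|f(x)-x-c|.$$

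Fix a width $\sigma>0$ and put $h(x)=\exp(-|x|^2/2\sigma^2)$. At time $t$ an *attractor* $a_t$ is presented, together with its integer translates. A *winner* $s_t$ is any point of $G$ minimising $|a_t-f_t(\cdot)|$. With a gain $\varepsilon_t\geq0$, the new state is

$$f_{t+1}(x)=f_t(x)+\varepsilon_t\sum_{j\in\mathbb Z^k}h(x-s_t-j)\,\bigl(a_t+j-f_t(x)\bigr).\tag{1}$$

A folded state has ties, and we must allow them to be broken in any way. A *pairing* is a random pair $(a,s)\in\mathbb R^k\times G$, taken modulo simultaneous integer translation, with $a-s$ bounded. We write $\mu$ and $\nu$ for the laws of $a$ and $s$ on the torus. The pairing has *slack* $\gamma$ for $f$ if, almost surely,

$$|a-f(s)|\leq\min_{x\in G}|a-f(x)|+\gamma .$$

Its *mean motion* is

$$H(x)=\mathbb E\sum_jh(x-s-j)\bigl(a+j-f(x)\bigr),\qquad x\in G .$$

A state is *stationary for $\mu$* if there is a pairing with data law $\mu$, slack $0$ and $H=0$. When ties have probability zero this is the usual definition of an equilibrium. Unstable equilibria are included.

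In dimension one a good deal is known. Ordering and convergence were proved by Cottrell and Fort [5]. Benaïm, Fort and Pagès [6] proved uniqueness of the ordered equilibrium under a log-concavity condition. Erwin, Obermayer and Schulten [7] found that chains with narrow Gaussian neighbourhoods also have disordered stationary states.

In higher dimensions, Ritter and Schulten [4, 8] studied the process after ordering has taken place, and Fort and Pagès [9] studied equilibria which are products of one-dimensional ones. Having shown that in basic cases no organised set is absorbing, Fort and Pagès [10] proposed *weak organisation*, the property that all attracting equilibria are organised. The survey [11] records that no exact result of this kind is available, and suggests that for uniform data the square grid is the only stable organised state. Proposition 1 establishes the periodic, Gaussian, fine-grid form of both statements. It does so for all equilibria and in all dimensions.

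## 2. Features of the stationary states

In this section and the next, constants denoted $C$ or implied by $O(\cdot)$ depend only on $k$ and $\sigma$. Let

$$\theta(x)=\sum_jh(x-j),\qquad m(x)=\mathbb E\,\theta(x-s).$$

The function $\theta$ is smooth, even and periodic, with minimum $\theta_0>0$. Thus $m\geq\theta_0$, and $m$ and its first derivatives are bounded by $C$. The Fourier coefficients of $\theta$ are positive:

$$\hat\theta(\ell)=(2\pi\sigma^2)^{k/2}e^{-2\pi^2\sigma^2|\ell|^2},\qquad \ell\in\mathbb Z^k.$$

For a probability measure $\nu$ on the torus, set

$$I(\nu)=\iint\theta(x-y)\,d\nu(x)\,d\nu(y)=\sum_\ell\hat\theta(\ell)\,|\hat\nu(\ell)|^2 .$$

The second expression gives the classical fact that $I(\nu)\geq I(\lambda)$.

**Lemma 1.** *Take any state and any pairing. Put $\xi=a-s$ and $r=a-f(s)$, and let primes denote an independent copy. Then for every $c\in\mathbb R^k$,*

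$$\mathbb E\bigl[\theta(s-s')\,|\xi-\xi'|^2\bigr]+2\sigma^2\bigl(I(\nu)-I(\mu)\bigr)\leq4\,\mathbb E\bigl[(m(s)\,r-H(s))\cdot(\xi-c)\bigr].\tag{2}$$

**Proof.** For $j\in\mathbb Z^k$ write $A=a-a'-j$ and $S=s-s'-j$. Since $A-S=\xi-\xi'$,

$$2A\cdot(\xi-\xi')=|\xi-\xi'|^2+|A|^2-|S|^2 .$$

The inequality $e^{-v}\geq1-v$, with $v=(|A|^2-|S|^2)/2\sigma^2$, gives

$$h(S)\bigl(|A|^2-|S|^2\bigr)\geq2\sigma^2\bigl(h(S)-h(A)\bigr).$$

Multiply the identity by $h(S)$, sum over $j$ and take expectations. The left side of (2) is then seen to be at most

$$2\,\mathbb E\sum_jh(S)\,A\cdot(\xi-\xi')=4\,\mathbb E\sum_jh(S)\,A\cdot(\xi-c).$$

The equality comes from exchanging the two copies and replacing $j$ by $-j$. Finally, the conditional expectation of $\sum_jh(S)A$ given $(a,s)$ is $m(s)(a-f(s))-H(s)$. ∎

The use of (2) is clearest on the continuous grid. A continuous map at bounded distance from the identity of $\mathbb R^k$ is onto, by Brouwer's theorem. So at a stationary state $r=0$ as well as $H=0$, and the right side of (2) vanishes. If $\mu=\lambda$, both terms on the left are non-negative, and $a-s$ must be constant.

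**Remark.** For a stationary state on the continuous grid and an *arbitrary* data law, (2) gives $I(\nu)\leq I(\mu)$, with equality only if $a-s$ is constant. Up to a constant factor, $I$ is the squared $L^2$ norm of a distribution blurred by a Gaussian of variance $\sigma^2/2$. In this sense the winners are always spread over the grid at least as evenly as the data are spread over the torus. This is an integrated form of Kohonen's claim that grid points gather where the data are dense.

We next make the argument quantitative. Let $W(\mu)$ be the Kantorovich distance from $\mu$ to $\lambda$, that is, the supremum of $\int g\,d(\mu-\lambda)$ over 1-Lipschitz functions $g$ on the torus. Put

$$K(x;a,s)=\sum_jh(x-s-j)(a+j-x)=\theta(x-s)(a-s)+\sigma^2\nabla\theta(x-s),$$

$$F(x)=x+\frac{\mathbb E\,K(x;a,s)}{m(x)},\qquad x\in\mathbb R^k .$$

The map $F$ is smooth, $F-\mathrm{id}$ is periodic, and

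$$H=m\,(F-f)\quad\text{on }G.\tag{3}$$

We write $\|H\|$ for the supremum of $|H|$ on $G$.

**Lemma 2.** *There is $L_1=L_1(k,\sigma)$ such that, for $L_1\leq L\leq\infty$, every state and every pairing with slack $\gamma$ satisfy*

$$D(f)+\sup\|DF-\mathrm{Id}\|\leq C\bigl(\|H\|+\gamma+W(\mu)+1/L\bigr).$$

**Proof.** Take $c=\mathbb E\xi$, and write $\delta^2=\mathbb E|\xi-c|^2$ and $W=W(\mu)$. The first term of (2) is at least $2\theta_0\delta^2$. Applying the definition of $W$ in each variable,

$$I(\mu)-I(\lambda)=\iint\theta(x-y)\,d(\mu-\lambda)(x)\,d(\mu-\lambda)(y)\leq CW^2 .$$

Since $I(\nu)\geq I(\lambda)$, inequality (2) yields

$$2\theta_0\delta^2\leq CW^2+C\delta\bigl(\|r\|_\infty+\|H\|\bigr),$$

and therefore

$$\delta\leq C\bigl(W+\|r\|_\infty+\|H\|\bigr).\tag{4}$$

From the definition of $F$,

$$m(x)\bigl(F(x)-x-c\bigr)=\mathbb E\bigl[\theta(x-s)(\xi-c)\bigr]+\sigma^2\,\mathbb E\,\nabla\theta(x-s).$$

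The first term on the right is $O(\delta)$ in $C^1$. In the second, replacing $s$ by $a-c$ costs $O(\delta)$ in $C^1$, and then replacing $\mu$ by $\lambda$ costs $O(W)$. What remains is the integral of $\nabla\theta$ over the torus, which is zero. Hence

$$\|F-\mathrm{id}-c\|_{C^1}\leq C(\delta+W).\tag{5}$$

It remains to bound $r$. The map $F$ is onto, so any attractor is $a=F(x)$ for some $x\in\mathbb R^k$. Take $x'\in G$ within $\sqrt k/2L$ of $x$. By (3), (5) and the bound $W\leq\sqrt k$,

$$|r|\leq|a-f(x')|+\gamma\leq C(1+\delta)/L+\|H\|/\theta_0+\gamma .$$

Insert this in (4). For large $L$ the term $C\delta/L$ is absorbed on the left, giving $\delta\leq C(\|H\|+\gamma+W+1/L)$. Now (5) and (3) give the lemma. ∎

## 3. A rigidity theorem

Lemma 2 leaves an error of the order of the grid spacing. To remove it we need an estimate for rounding. For finite $L$, let $[y]$ be the point of $G$ nearest to $y$, which is unique for almost every $y$.

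**Lemma 3.** *Let $(y,s)$ be a random pair in $\mathbb R^k\times G$, where $y$ has density at most $2$ on the torus. Suppose that $|y-s|\leq|y-[y]|+\kappa$, with $\kappa\leq B/L$. Then $\mathbb E|s-[y]|\leq C_B\kappa$, where $C_B$ depends only on $k$ and $B$.*

**Proof.** We always have $|s-[y]|\leq(\sqrt k+B)/L$, and

$$|y-s|^2-|y-[y]|^2\leq(\sqrt k+B)\,\kappa/L .$$

If $s\neq[y]$, the left side equals $2|s-[y]|$ times the distance from $y$ to the bisector of $s$ and $[y]$. It is therefore at least $2/L$ times the distance from $y$ to the boundary of its rounding cube. So $y$ is within $(\sqrt k+B)\kappa/2$ of that boundary, an event of probability at most $2k(\sqrt k+B)L\kappa$. Multiplying the two bounds proves the lemma. ∎

**Proposition 1.** *For every $k\geq1$ and $\sigma>0$ there are $L_0<\infty$ and $W_0>0$ such that the following hold for $L_0\leq L\leq\infty$.*

*(i) If $W(\mu)\leq W_0$, every state stationary for $\mu$ is the restriction to $G$ of a diffeomorphism $F$ of $\mathbb R^k$ with $\|DF-\mathrm{Id}\|\leq\frac12$. This $F$ induces a diffeomorphism of the torus.*

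*(ii) The states stationary for $\lambda$ are exactly the perfect lattices.*

**Proof.** At a stationary state $f=F$ on $G$, by (3). Lemma 2 then gives (i). It also shows that for $L=\infty$ a state stationary for $\lambda$ is a perfect lattice.

For finite $L$ we have

$$\int_{\mathbb T^k}K(x;y,[y])\,dy=0\qquad(x\in G),\tag{6}$$

because $y-[y]$ has mean zero on each rounding cube and $\nabla\theta$ is odd. This also holds for $L=\infty$, with $[y]=y$. So the identity is stationary for $\lambda$, and by translation so is every perfect lattice.

Now let $L$ be finite and let $f=\mathrm{id}+u$ be stationary for $\lambda$. Translating the state and the attractors together, we may suppose $u(0)=0$. By Lemma 2,

$$\eta:=\max_G|u|\leq C/L .$$

We shall prove that $\eta\leq C\eta/L$.

*A smooth extension.* For all $x\in\mathbb R^k$ define

$$U(x)=\frac{\mathbb E\bigl[K(x;a,s)-K(x;a,[a])\bigr]}{m(x)} .$$

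By (3) and (6), $U=u$ on $G$. Since $s$ is a winner, $|a-s|\leq|a-[a]|+2\eta$. Lemma 3 gives $\mathbb E|s-[a]|\leq C\eta$, and hence

$$\|U\|_{C^1}\leq C\eta .$$

Also $|a-s|\leq C/L$, so that $m=\hat\theta(0)+O(1/L)$.

*Locating the winner.* For large $L$ the map $\mathrm{id}+U$ is a diffeomorphism. Define $y$ by $a=y+U(y)$. Its density on the torus is

$$\det(\mathrm{Id}+DU)=1+\operatorname{div}U+O(\eta^2).$$

The map $\mathrm{id}+U$ changes distances by factors $1+O(\eta)$, so

$$(1-C\eta)|y-s|\leq|a-f(s)|\leq|a-f([y])|\leq(1+C\eta)\,|y-[y]| .$$

Thus Lemma 3 applies to $(y,s)$ with $\kappa=C\eta/L$, and $\mathbb E|s-[y]|\leq C\eta/L$.

*Linearising.* For $x\in G$, use this estimate, equation (6) and $\eta^2\leq C\eta/L$:

$$\begin{aligned}
m(x)U(x)&=\mathbb E\,K(x;a,s)\\
&=\int_{\mathbb T^k}\Bigl(K(x;y,[y])+\theta(x-[y])U(y)\Bigr)\bigl(1+\operatorname{div}U(y)\bigr)\,dy+O(\eta/L)\\
&=\int_{\mathbb T^k}\Bigl(\theta(x-y)U(y)+\sigma^2\nabla\theta(x-y)\operatorname{div}U(y)\Bigr)dy+O(\eta/L).
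\end{aligned}$$

After integration by parts, this says that

$$\mathcal LU:=\hat\theta(0)\,U-\theta*U-\sigma^2(D^2\theta)*U$$

is $O(\eta/L)$ on $G$. Its Lipschitz constant is $O(\eta)$, so it is $O(\eta/L)$ everywhere.

The operator $\mathcal L$ annihilates constants. On the Fourier mode $\ell\neq0$ it acts by the symmetric matrix

$$\bigl(\hat\theta(0)-\hat\theta(\ell)\bigr)\mathrm{Id}+4\pi^2\sigma^2\hat\theta(\ell)\,\ell\ell^{T}\ \geq\ \hat\theta(0)\bigl(1-e^{-2\pi^2\sigma^2}\bigr)\mathrm{Id}.\tag{7}$$

So $V=U-\int U$ is $O(\eta/L)$ in $L^2$. The identity

$$\hat\theta(0)V=\mathcal LU+\theta*V+\sigma^2(D^2\theta)*V$$

gives the same bound uniformly. Since $U(0)=0$, we obtain $\eta\leq2\sup|V|\leq C\eta/L$. For $L>C$ this forces $\eta=0$. ∎

We return to the process (1). Given non-negative weights $w_t$ of infinite sum, say that $(a_t)$ *has distribution $\mu$ for the weights $w_t$* if

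$$\sum_{t<T}w_t\delta_{a_t}\Big/\sum_{t<T}w_t\ \longrightarrow\ \mu\quad\text{weakly}.$$

For bounded deterministic weights, independent samples from $\mu$ have this property with probability 1, by the strong law of large numbers. For non-increasing weights, so does every sequence with distribution $\mu$ in the ordinary sense, by summation by parts. The cyclic presentation of a finite data set is an example.

**Proposition 2.** *Let $L_0\leq L\leq\infty$. Run (1) from any initial state, with widths $\sigma_t\to\sigma>0$ and gains of infinite sum, breaking ties in any way. Suppose that the attractors have distribution $\mu$ for the weights $\varepsilon_t$, and that $f_t$ converges uniformly to $f$. Then $f$ is stationary for $\mu$. In particular, $f$ is the restriction of a diffeomorphism if $W(\mu)\leq W_0$, and is a perfect lattice if $\mu=\lambda$.*

**Proof.** Put $\Gamma_T=\sum_{t<T}\varepsilon_t$, and give the pair $(a_t,s_t)$ probability $\varepsilon_t/\Gamma_T$. The maps $f_t-\mathrm{id}$ are uniformly bounded, and hence so are the vectors $a_t-s_t$. These pairings therefore live on one compact set, and a subsequence converges weakly.

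The limit has data law $\mu$. It has slack $0$ for $f$, because $(a_t,s_t)$ has slack $2\sup|f_t-f|$, which tends to zero. Sum (1) over $t<T$ and divide by $\Gamma_T$. The left side, $(f_T(x)-f_0(x))/\Gamma_T$, tends to zero. Along the subsequence the right side tends to $H(x)$. ∎

The same reasoning applies to a finite run, with no hypothesis of convergence. It covers constant gains as well.

**Proposition 3.** *Let $L_0\leq L\leq\infty$. Run (1) with width $\sigma$ from time $t_0$ to time $t_1$, with arbitrary attractors and total gain $\Gamma\geq1$. Let $\mu$ be the distribution of these attractors, weighted by their gains, and let*

$$\rho=\max_{t_0\leq t\leq t_1}\ \sup_G|f_t-f_{t_0}| .$$

*Then*

$$D(f_{t_0})\leq C\bigl(\rho+W(\mu)+1/L\bigr).$$

**Proof.** The weighted pairs $(a_t,s_t)$ form a pairing with slack $2\rho$ for $f_{t_0}$. Summing (1) gives

$$f_{t_1}(x)-f_{t_0}(x)=\Gamma H(x)-\sum_t\varepsilon_t\,\theta(x-s_t)\bigl(f_t(x)-f_{t_0}(x)\bigr).$$

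Hence $\|H\|\leq C\rho$, and Lemma 2 applies. ∎

So the process cannot even linger near a state which is far from a lattice. The quantities on the right can be observed during a run, and give a test of goodness of fit.

**Remark.** The data need not be flat. Let the attractors be $(a,z)\in\mathbb R^k\times\mathbb R^{n-k}$, with $|z|\leq\zeta$. Let the state be $(f,g)$, with $g$ periodic, and choose winners by distance in $\mathbb R^n$. At a stationary state $g$ is an average of values of $z$, so $|g|\leq\zeta$ and $(a,s)$ has slack $2\zeta$ for $f$. By Lemma 2, if $\zeta$, $W(\mu)$ and $1/L$ are small, every stationary state is the restriction of a smooth embedding. Within the slab the data may be noisy or wildly embedded. This is a global counterpart of the local dimension selection results of [8, 9].

**Remark.** Convergence does occur near a lattice, by a standard local argument in the spirit of [8]. Take $L=\infty$, fixed $\sigma$, independent uniform attractors and gains of infinite sum. Let $V_t=u_t-\int u_t$, measured in a Sobolev norm of order greater than $k/2+1$. While $\|V_t\|$ is small, the mean motion is $-\mathcal LV_t+O(\|V_t\|^2)$ and each step is $O(\varepsilon_t)$. By (7), for some $c>0$,

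$$\mathbb E\bigl[\|V_{t+1}\|^2\mid f_t\bigr]\leq(1-c\varepsilon_t)\|V_t\|^2+C\varepsilon_t^2 .$$

If $\|V_0\|$ and $\sum\varepsilon_t^2$ are small, the supermartingale theorems show that with high probability $V_t$ stays small, tends to zero, and satisfies $\sum\varepsilon_t\|V_t\|^2<\infty$. The mean of $u_t$ then converges too.

## 4. An isometry theorem

We now take the straight-line rule of [2], with a neighbourhood which shrinks to zero. Let $M\subset\mathbb R^n$ be a smooth closed connected $k$-manifold. Let the grid be a closed connected Riemannian $k$-manifold $N$, with distance $d$. In this section $h:\mathbb R\to[0,1]$ is any smooth even function supported in $[-1,1]$ with $h(0)=1$. A round neighbourhood with a collar is one such choice. The rule is

$$f_{t+1}(x)=f_t(x)+\varepsilon_th_t(x)\bigl(a_t-f_t(x)\bigr),\qquad h_t(x)=h\bigl(d(x,s_t)/\sigma_t\bigr).\tag{8}$$

Here $f_0\in C^2(N,\mathbb R^n)$ is arbitrary, $a_t\in M$, and $s_t$ is any winner. The widths are less than the injectivity radius of $N$. We call the schedule *slow* if

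$$\varepsilon_t\to0,\qquad\sigma_t\to0,\qquad\sum_t\tau_t=\infty,\quad\text{where }\tau_t=\varepsilon_t\sigma_t^{k+2}.$$

For a $C^2$ map $f:N\to M$, let $J$ be the absolute value of its Jacobian and put $R=\{J>0\}$. Let $\mathcal T$ be its tension field, the part of $\Delta f$ tangent to $M$.

**Proposition 4.** *Let the schedule be slow, and let the attractors have distribution $\mu$ for the weights $\tau_t$, where $\mu$ has a bounded density $p$ on $M$. Suppose that $f_t\to f$ in $C^2$ and $f(N)=M$. Then there is a probability density $q$ on $N$, with $q\leq p(f)J$, which $f$ carries to $\mu$. On $R$ it is $C^1$ and satisfies*

$$\operatorname{div}(q^2\,df):=q^2\mathcal T+2q\,df(\nabla q)=0 .\tag{9}$$

For an ordered map between flat spaces, $q=p(f)J$ and (9) is the equation of [4]. Here no ordering is assumed.

**Proof.** Constants may now depend on the convergent sequence and on the test functions, and $t$ is always large.

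*The density.* Put $r_t=a_t-f_t(s_t)$. Since $f$ is onto, $|r_t|\leq\sup|f_t-f|\to0$. Let $\nu$ be a subsequential limit of the $\tau$-weighted distributions of the winners. Then $f$ carries $\nu$ to $\mu$. For compact $B\subset N$ the area formula gives

$$\nu(B)\leq\mu(f(B))\leq\int_Bp(f)J .$$

So $\nu$ has a density $q\leq p(f)J$.

We shall use the following consequence of Taylor's formula in normal coordinates. Uniformly for $g$ in a compact subset of $C^2(N)$,

$$\int h_tg=A_t\,g(s_t)+b\,\sigma_t^{k+2}\bigl(\Delta g(s_t)+o(1)\bigr).\tag{10}$$

Here $A_t=\int h_t$ is comparable to $\sigma_t^k$, and $b=\frac12\int_{\mathbb R^k}h(|z|)z_1^2\,dz>0$.

*The residuals.* Let $P$ be the nearest-point projection from a tubular neighbourhood onto $M$, and put $e(z)=z-P(z)$. At points of $M$, $DP$ is the orthogonal projection onto the tangent space. Fix a smooth $\chi\geq0$ with compact support in $R$, and set

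$$w_t=\varepsilon_t\sigma_t^k\,\chi(s_t)\,|r_t| .$$

As $s_t$ is a winner, $r_t$ is orthogonal to the image of $df_t(s_t)$. On the support of $\chi$ this image approaches $T_{f(s_t)}M$ uniformly. For such $s_t$ it follows that

$$DP(f_t(s_t))\,r_t=o(|r_t|).\tag{11}$$

Expanding $e(a_t)=0$ about $f_t(s_t)$ then gives $|e(f_t(s_t))|\geq|r_t|/2$.

On the support of $h_t$ we have $|a_t-f_t|^2\leq C(\sigma_t^2+|r_t|^2)$. Since $e$ is smooth and vanishes at $a_t$, rule (8) gives

$$|e(f_{t+1})|\leq(1-\varepsilon_th_t)\,|e(f_t)|+C\varepsilon_th_t(\sigma_t^2+|r_t|^2).$$

Apply (10) to the components of $\chi\,e(f_t)$, and to $\chi$. For some $c>0$,

$$\varepsilon_t\int h_t\chi\,|e(f_t)|\geq cw_t-C\tau_t,\qquad\varepsilon_t(\sigma_t^2+|r_t|^2)\int h_t\chi\leq C\tau_t+C|r_t|w_t .\tag{12}$$

Thus the non-negative quantity $\int\chi\,|e(f_t)|$ increases at step $t$ by at most $C\tau_t-cw_t/2$. Summing,

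$$\sum_{t<T}w_t=O\Bigl(\sum_{t<T}\tau_t\Bigr).\tag{13}$$

*The tangential motion.* Let $\psi:N\to\mathbb R^n$ be $C^2$, with compact support in $R$ and $\psi(x)\in T_{f(x)}M$. Choose $\chi=1$ on its support. Put

$$\Psi_t=\int\psi\cdot P(f_t),\qquad g_t=\psi\cdot DP(f_t)(a_t-f_t).$$

By Taylor's formula, (12) and $\varepsilon_t\to0$,

$$\Psi_{t+1}-\Psi_t=\varepsilon_t\int h_tg_t+o(\tau_t+w_t).$$

By (11), $\varepsilon_tA_tg_t(s_t)=o(w_t)$. Moreover $g_t$ differs by $o(1)$ in $C^2$ from the function $x\mapsto\psi(x)\cdot(f(s_t)-f(x))$. Hence (10) gives

$$\Psi_{t+1}-\Psi_t=-b\,\tau_t\,\bigl(2\,d\psi\cdot df+\psi\cdot\mathcal T\bigr)(s_t)+o(\tau_t+w_t).$$

Sum, divide by $\sum\tau_t$, and use (13) and the boundedness of $\Psi_t$. We obtain

$$\int q\,\bigl(2\,d\psi\cdot df+\psi\cdot\mathcal T\bigr)=0 .$$

By approximation this also holds for tangent fields $\psi$ of class $C^1$ with compact support in $R$.

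Given a smooth vector field $Y$ with compact support in $R$, take $\psi=(df^{T})^{-1}Y$. Then $\operatorname{div}Y=d\psi\cdot df+\psi\cdot\mathcal T$, so the identity says that

$$2\nabla q=-q\,df^{-1}\mathcal T$$

on $R$, in the sense of distributions. The right side is locally bounded, so $q$ has a locally Lipschitz representative. The right side is then continuous, so $q$ is $C^1$. This is (9). ∎

Call a diffeomorphism $N\to M$ *affine* if it preserves the Levi-Civita connections. Isometries are affine, and so are linear diffeomorphisms between flat tori of any shapes. The next proof is the infinitesimal form of Lemma 1. It uses the convexity of energy along geodesic homotopies, familiar from the theory of harmonic maps [12].

**Proposition 5.** *Suppose that $N$ has non-positive sectional curvature and that $\iota:N\to M$ is an affine diffeomorphism. Let the schedule be slow, and let the attractors be uniformly distributed on $M$ for the weights $\tau_t$. If $f_t$ converges in $C^2$ to a map $f:N\to M$ homotopic to $\iota$, then $f$ is an affine diffeomorphism. If $\iota$ is an isometry, so is $f$.*

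**Proof.** The map $f$ has odd degree modulo 2, so it is onto and Proposition 4 applies. Give $M$ the metric which makes $\iota$ an isometry. The connection is unchanged, and therefore so are equation (9) and the uniform distribution. Using volumes normalised to total mass one, we have

$$0\leq q\leq J,\qquad\int q=1 .$$

We first extend (9) across the critical set. Let $X$ be a $C^1$ vector field along $f$. Choose a smooth $\varphi$ which is $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and integrate (9) against $\varphi(J/\delta)X$. The gradient of $\varphi(J/\delta)$ is $O(1/\delta)$, and it is supported where $q^2\leq4\delta^2$. Letting $\delta\to0$ gives

$$\int_Nq^2\,\langle df,\nabla X\rangle=0 .\tag{14}$$

Lift the homotopy from $f$ to $\iota$ to the universal covers. By the Cartan–Hadamard theorem, the two lifted images of each point are joined by a unique geodesic, which depends smoothly on its ends. These geodesics descend to a homotopy $\exp_f(vX)$, $0\leq v\leq1$, from $f$ to $\iota$, with $X$ of class $C^2$.

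Its derivative in any direction of $N$ is a Jacobi field. In non-positive curvature the squared length of a Jacobi field is convex in $v$. Summing over an orthonormal frame,

$$k-|df|^2=|d\iota|^2-|df|^2\geq2\langle df,\nabla X\rangle .$$

With (14), this gives

$$\int q^2|df|^2\leq k\int q^2 .\tag{15}$$

The inequality of arithmetic and geometric means gives $|df|^2\geq kJ^{2/k}\geq kq^{2/k}$. Also

$$kq^2\bigl(q^{2/k}-1\bigr)\geq2q^2\log q\geq2q(q-1).$$

Since $\int q=1$, inequality (15) yields $\int(q-1)^2\leq0$. Thus $q=1$ almost everywhere.

It follows that $J\geq1$ and $|df|^2\geq k$ everywhere, and (15) forces equality. Every singular value of $df$ is therefore $1$. A local isometry of closed connected manifolds is a covering. This one has a single sheet, because the volumes agree. So $f$ is an isometry for the new metric on $M$, which proves both assertions. ∎

**Remark.** If $N$ and $M$ are flat tori, every map of degree $\pm1$ is homotopic to an affine diffeomorphism. If they are hyperbolic and $k\geq3$, every homotopy equivalence is homotopic to an isometry, by Mostow's theorem [13]. In these cases the hypothesis on the homotopy class is purely topological. The way in which $M$ sits in $\mathbb R^n$ plays no part in the conclusion.

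**Remark.** For a general grid and manifold, (9) does not force an immersion, even with uniform data. Give two copies of $\mathbb T^3$ the metrics

$$N:\ dx^2+e^{2\alpha(x)}dy^2+e^{-2\alpha(x)}dz^2,\qquad M:\ dx^2+e^{2\beta(x)}dy^2+e^{-2\beta(x)}dz^2,$$

with $\beta(x)=\sin2\pi x$, and embed $M$ isometrically [14]. Let $f(x,y,z)=(Q(x),y,z)$. Here $Q$ is smooth and non-decreasing, is constant near $0$, and equals $x$ outside $[-\frac18,\frac18]$ modulo $1$. With $q=J=Q'$, equation (9) holds provided that

$$3Q''=2\beta'(Q)\sinh\bigl(2\beta(Q)-2\alpha\bigr).$$

Since $\beta'$ does not vanish on $[-\frac18,\frac18]$, this is achieved by the smooth periodic function

$$\alpha=\beta(Q)-\tfrac12\operatorname{arsinh}\frac{3Q''}{2\beta'(Q)},$$

the quotient being taken as zero outside that interval. So $f$ satisfies the whole conclusion of Proposition 4, yet it flattens a solid slab onto a surface. We do not claim that the process converges to it.

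## 5. Summary and conclusions

For the periodic Kohonen algorithm with uniform data, a Gaussian neighbourhood of any width and a sufficiently fine grid, the perfect lattices are the only stationary states, in every dimension. With non-summable gains they are therefore the only possible limits. In this setting the two conclusions proposed in [2], immersion and constant density, both hold, and the limit is 1–1 globally. That it is 1–1 remains true for finite data sets close enough to uniform. With a slowly shrinking neighbourhood, uniform data and an isometric grid, the corresponding rigidity holds on every closed manifold of non-positive curvature, for $C^2$ limits in the homotopy class of an isometry.

Three questions remain. (1) Can the process move for ever without converging? Proposition 3 excludes only its lingering far from order. (2) How fine must the grid be? Our constants involve $1/\theta_0$, which grows exponentially in $\sigma^{-2}$. (3) What happens with a free boundary, or in positive curvature? A free boundary leaves a residual term in (2), and positive curvature destroys the convexity used for (15).
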